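# Information and Optimal Rates in Parametric Modal Regression with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric modal regression with normal measurement error and an unspecified, heteroscedastic regression error. For a class of models that includes polynomial and exponential regression, the least Hellinger distance between two parameter values is bounded above and below by one explicit integral. An estimator that needs no extrapolation function attains the resulting minimax rates in four basic models, and attains them in general after $n$ is replaced by $n/\log n$. The optimal rate is logarithmic for a straight line. It is polynomial, and close to $n^{-1/2}$ for smooth errors, in models whose regression function becomes sufficiently flat.

## 1. Introduction

Kernel estimation of a mode goes back to Parzen (1962) and Chernoff (1964). Lee (1989) introduced linear mode regression. Kemp and Santos Silva (2012) and Yao and Li (2014) estimated the coefficients by maximizing a kernel estimate of the residual density at zero. With three derivatives, their rate is $n^{-2/7}$, which is optimal already for a single mode (Romano, 1988).

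Much less is known when the covariates carry normal measurement error. Deconvolution estimators were studied by Zhou and Huang (2016) for nonparametric modal regression and by Li and Huang (2019) for the linear model. For normal errors their bounds are logarithmic, as in Fan (1991) and Fan and Truong (1993). Faster rates have required additional knowledge. Liu and Huang (2022) specify a parametric law for the response. Shi, Zhang, Yu and Song (2019) apply the SIMEX method of Cook and Stefanski (1994) to a general parametric model, and recover the rate $n^{-2/7}$ by assuming that the form of the extrapolation function is known. They point out that this form is rarely available; see also Song, Ayub and Shi (2021). What can be achieved without it has, to our knowledge, remained open.

We answer this question by computing the information that one observation carries about the difference between two parameter values. It depends on the shape of the regression function. If the error density has $s\ge3$ derivatives, the optimal rate is

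- $(\log n)^{-(s-1)/2}$ for the intercept of a line;
- $(\log n)^{-(s-1)}$ for the height of the vertex of a parabola;
- $n^{-(s-2)/(2s+2)}$ for the whole parameter vector, when the slope changes sign with an error-free covariate;
- polynomial for the exponential regression function used by Shi et al. (2019), when the covariate has exponential tails.

The last two results show that normal measurement error does not force logarithmic rates. They require no independence between the regression error and the covariate, and no continuity of the error law in the covariate.

Several ingredients are borrowed. Exact extrapolation by imaginary pseudo-errors is due to Stefanski (1989); see also Novick and Stefanski (2002). Butucea and Taupin (2008) weight a mean regression criterion so that it can be deconvolved. The passage from Hellinger distances and tests to estimators follows Le Cam (1973), Donoho and Liu (1991) and Birgé (2006). Rates governed by a small favorable part of the sample occur in Andrews and Schafgans (1998) and Delaigle and Meister (2008). Our lower bound uses high-frequency perturbations as in Fan (1991), and a contraction argument related to that of Donoho and Stark (1989). Its main difficulty is to keep every conditional mode exactly on a prescribed curve.

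Section 2 describes the model and the estimator. Section 3 states the general results, and Section 4 works out examples. The proofs are in the Appendix.

We write $\phi$ for the standard normal density on $\mathbb R^p$, $a\wedge b$ for the minimum, and $K_\eta(t)=K(t/\eta)/\eta$. The positive constants $c,C$ may change from line to line. They never depend on $n$, on the parameter values being compared, or on the measurement error covariance, except through the constants in the conditions.

## 2. Parametric EV Modal Regression Using Local Extrapolation

We observe $n$ independent copies of $(W,Y)$, where
$$
Y=m_\theta(X)+\varepsilon,\qquad W=X+U,\qquad \theta\in\Theta\subset\mathbb R^q .
$$
The conditional density $g(\cdot|x)$ of $\varepsilon$ has its global mode at $0$. The error $U\sim N_p(0,\Sigma_u)$ is independent of $(X,\varepsilon)$. The known matrix $\Sigma_u$ may depend on $n$. It may be singular, so error-free covariates are allowed.

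Put $A=\Sigma_u^{1/2}$, and let $\partial^\alpha F(x)$ denote the derivative of $u\mapsto F(x+Au)$ at $u=0$. Fix integers $s\ge2$ and $N\ge1$. For $0<r\le1$ let
$$
\|F\|_{x,r}=\max_{|\alpha|\le N}r^{|\alpha|}|\partial^\alpha F(x)|,\qquad
\omega_\theta(x,r)=\max_{1\le|\alpha|\le N}r^{|\alpha|}|\partial^\alpha m_\theta(x)| .
$$
For a pair $\theta,\theta'$, write $\Delta=m_{\theta'}-m_\theta$ and
$$
h(x)=(|\Delta(x)|\wedge1)^{1/(s-1)},\qquad
\tau(x)=\max_{\vartheta\in\{\theta,\theta'\}}\ \max_{1\le|\alpha|\le N}
\left(\frac{|\partial^\alpha m_\vartheta(x)|}{h(x)}\right)^{1/|\alpha|},
$$
with $\tau=\infty$ where $h=0$.

To detect a shift $\Delta(x)$ of the mode, one must resolve the response at scale $h(x)$. Both curves are horizontal at that scale over a window of about $1/\tau(x)$ measurement error standard deviations. The procedure below compares the kernel criteria of $\theta$ and $\theta'$ within such windows.

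Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,s$. Let $c_0$ be a small constant and $a_0$ a large one. Put $\iota=0$ or $\iota=1$ according as C2(a) or C2(b) below is assumed.

**Localization.** For each center $x$ with $h(x)>0$, set
$$
r=\frac{c_0}{1+\tau(x)},\qquad D=\|\Delta\|_{x,r}\wedge1,\qquad
\eta=c_0D^{1/(s-1)},\qquad \xi=r^{-2}+\iota|x|^2,
$$
$$
\kappa_x(u)=r^{-p}\prod_{j=1}^p\left(\frac{\sin(u_j/r)}{u_j/r}\right)^{2(Ns+p)}
\exp\left(-\frac{u^Tu}{4}+\iota\,x^TAu\right).
$$
Replace the usual criterion $K_\eta(m_\theta(x+Au)-y)$ by its Taylor polynomial
$$
Q_{\theta,x}(u,y)=\sum_{j=0}^{s-1}K_\eta^{(j)}(m_\theta(x)-y)\,
\frac{\{m_\theta(x+Au)-m_\theta(x)\}^j}{j!}.
$$
Define $\Psi_x=\eta^3e^{-a_0\xi}\kappa_x\,(Q_{\theta',x}-Q_{\theta,x})$, and $\Psi_x=0$ where $h(x)=0$.

**Extrapolation.** With $V\sim N_p(0,I)$, the SIMEX average $E\Psi_x(u+\sqrt\lambda V,y)$ can be evaluated directly at $\lambda=-1$. Integrating over the centers gives the real function
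$$
\psi_{\theta,\theta'}(w,y)=\int E\,\Psi_{w-Au}(u+\mathrm iV,y)\,du .
$$
Note that $\psi_{\theta',\theta}=-\psi_{\theta,\theta'}$.

**Estimation.** Given a pseudometric $\rho$ and a finite set $\Theta_n\subset\Theta$, let $\hat\theta$ minimize over $\Theta_n$ the function
$$
\Gamma(\theta)=\max\Big\{\rho(\theta,\theta'):\ \theta'\in\Theta_n,\ 
\sum_{i=1}^n\psi_{\theta,\theta'}(W_i,Y_i)\ge0\Big\}.
$$

## 3. Information Bounds and Optimality of the Estimator

We use the following conditions, with constants $b,L\ge1$ and a reference density $f_*$. All points $x$ are taken in $\{f_*>0\}$.

**C1.** For every $F$ of the form $m_\theta-m_{\theta'}$ or $m_\theta-y$, $y\in\mathbb R$, the function $u\mapsto F(x+Au)$ is entire, and $|\partial^\alpha F(x)|\le b^{|\alpha|}\|F\|_{x,1}$ for all $x$ and $\alpha$.

**C2.** Either (a) $f_*(x+Au)\le be^{b|u|}f_*(x)$ for all $x,u$; or (b) $f_*=\phi$ and $\|A\|\le b$.

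**C3.** The density $f$ of $X$ satisfies $f_*/L\le f\le Lf_*$. For every $x$, the density $g(\cdot|x)$ and its first $s$ derivatives are continuous and bounded by $L$, and
$$
g(0|x)-g(e|x)\ge(e^2\wedge1)/L\qquad(e\in\mathbb R).
$$

**C4.** $\Theta$ has diameter at most $b$, $\rho(\theta,\theta')\le b|\theta-\theta'|$, and
$$
\int(\|m_\theta-m_{\theta'}\|_{x,1}\wedge1)f_*(x)\,dx\le b|\theta-\theta'|^{1/b}.
$$

Condition C1 is a form of the bounded index property of entire functions. It holds for polynomials of degree at most $N$ in the error-prone covariates, with coefficients depending arbitrarily on the other covariates. With one error-prone covariate of bounded error variance, it also holds for sums $\sum_jP_j(x)e^{\beta_jx}$ with bounded length, degrees and complex exponents. Indeed, such sums solve monic linear differential equations with bounded constant coefficients. Condition C2(a) covers Laplace, logistic and Student designs. Condition C3 permits skewness, heavy tails and secondary modes.

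Let $\mathcal P_\theta$ be the set of laws of $(W,Y)$ allowed by C3 at $\theta$, and put
$$
\mathcal H(\theta,\theta')=\inf_{P\in\mathcal P_\theta,\,P'\in\mathcal P_{\theta'}}
\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .
$$
For $a>0$ define
$$
I_a(\theta,\theta')=\int h(x)^{2s+1}e^{-a\tau(x)^2}f_a(x)\,dx,
$$
where $f_a=f_*$ under C2(a), and $f_a(x)=e^{-a|x|^2}$ under C2(b). Throughout, $L$ exceeds a constant depending only on $p,s,N,b$.

**Theorem 1.** *Under C1–C3 there are constants $c,C$, depending only on $p,s,N,b,L$, such that for all $\theta,\theta'$,*
$$
c\,I_C(\theta,\theta')\le\mathcal H(\theta,\theta')\le C\,I_c(\theta,\theta').
$$

Without measurement error, $\tau=0$ wherever $h>0$, and the integral gives the classical rate $n^{-(s-1)/(2s+1)}$. Measurement error discounts the contribution of $x$ by $e^{-a\tau(x)^2}$. It therefore costs little where the curves are nearly flat.

To describe the effect of discretizing $\Theta$, put
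$$
\bar h(x)=(\|\Delta\|_{x,1}\wedge1)^{1/(s-1)},\qquad
\nu_\theta(x)=\max_{|\alpha|=1}|\partial^\alpha m_\theta(x)|,
$$
$$
B_a(\theta,\theta')=\int_{\bar h>0}\bar h^{2s+1}\exp(-a\nu_\theta^2/\bar h^2)\,f_*\,dx .
$$
Also let $\Omega_a(t)=\sup\{\rho(\theta,\theta'):I_a(\theta,\theta')\le t\}$.

**Theorem 2.** *Assume C1–C3, with $c_0$ small enough and $a_0$ large enough.*

*(i) For every $\theta_0\in\Theta$, $P\in\mathcal P_{\theta_0}$, $\theta^*\in\Theta_n$ and $t\ge0$,*
$$
P\{\rho(\hat\theta,\theta^*)>t\}\le
\sum_{\theta'\in\Theta_n:\ \rho(\theta^*,\theta')>t}
\exp\{CnB_c(\theta^*,\theta_0)-cnI_C(\theta^*,\theta')\}.
$$

*(ii) For every estimator $\tilde\theta$ and every $t<\Omega_c(c/n)/2$,*
$$
\sup_{\theta_0}\sup_{P\in\mathcal P_{\theta_0}}P\{\rho(\tilde\theta,\theta_0)>t\}\ge1/3 .
$$
*Under C4, $\Theta_n$ can be chosen so that, with $C$ now also depending on $q$,*
$$
\sup_{\theta_0}\sup_{P\in\mathcal P_{\theta_0}}
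P\Big\{\rho(\hat\theta,\theta_0)>\Omega_C\Big(\frac{C\log n}{n}\Big)+\frac bn\Big\}\le\frac Cn .
$$

*(iii) Assume C4, and fix the model, $\Sigma_u$ and $\rho$. Some estimator converges in $\rho$ at a uniform polynomial rate if and only if $I_1\ge c'\rho^{C'}$ on $\Theta^2$ for some $c',C'>0$.*

## 4. Examples

We call $\delta_n$ the minimax rate of a coordinate if two statements hold. First, some estimator has error $O_p(\delta_n)$ uniformly over the model. Second, for large $n$, every estimator has worst-case probability at least $1/3$ of an error exceeding $c\delta_n$.

Below, $x$ is a scalar covariate with measurement error variance $\sigma^2$. Except in (e), its reference density is $(\gamma/2)e^{-\gamma|x|}$, with $\gamma>0$ fixed. Except in (a), $\sigma=1$.

**Theorem 3.** *Let $s\ge3$ and assume C3. The minimax rates of the successive coordinates of $\theta$ are as follows.*

*(a) Let $m_\theta=\theta_1+\theta_2x$, $\Theta=[-1,1]\times[1,2]$ and $\sigma=\sigma_n\in[0,1]$. With $l_n=\log(e+n\sigma^{2s+1})$, the rates are*
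$$
h_n^{s-1},\quad h_n^{s-1}/l_n,\qquad\text{where } h_n=\max\{n^{-1/(2s+1)},\ \sigma l_n^{-1/2}\}.
$$

*(b) Let $m_\theta=\theta_1+\theta_3(x-\theta_2)^2$ and $\Theta=[-1,1]^2\times[1,2]$. The rates are*
$$
h_n^{2s-2},\quad h_n^{2s-3},\quad h_n^{2s-4},\qquad\text{where } h_n=(\log n)^{-1/2}.
$$

*(c) Let $m_\theta=\theta_1+(\theta_3+\theta_4x)(z-\theta_2)$ and $\Theta=[-\frac12,\frac12]^3\times[1,2]$. Here $z$ is error-free and, under $f_*$, independent of $x$ and uniform on $[-1,1]$. The rates are*
$$
h_n^{s-1},\quad h_n^{s-1},\quad h_n^{s-2},\quad h_n^{s-2},\qquad\text{where } h_n=n^{-1/(2s+2)}.
$$

*(d) Let $m_\theta=\theta_1+\theta_2e^{\theta_3x}$ and $\Theta=[-1,1]\times[1,2]^2$. For $\beta\in[1,2]$, the rates on $\{|\theta_3-\beta|\le1/\log n\}$ are*
$$
h_n^{s-1},\quad h_n^{s-2}\log n,\quad h_n^{s-2},\qquad\text{where } h_n=n^{-1/(2s+1+\gamma/\beta)}.
$$
*They are attained without knowing $\beta$. If $\theta_3=\beta$ is known, the factor $\log n$ disappears.*

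*(e) For the model in (d) with $f_*=\phi$, the minimax rate for $\theta$ lies between $e^{-C\sqrt{\log n}}$ and $e^{-c\sqrt{\log n}}$.*

By (a), no estimator achieves $n^{-2/7}$ uniformly in the linear model with fixed $\sigma>0$. The assumption of a known extrapolation function therefore supplies information that the data do not contain.

Part (d) includes linear modal regression on a dose $e^X$ observed with multiplicative lognormal error. Taking $\gamma=\beta=1$ corresponds to a dose density that is bounded above and below near zero. The optimal slope rate is then $n^{-(s-2)/(2s+2)}$, which equals $n^{-1/8}$ for $s=3$ and approaches $n^{-1/2}$ as $s$ grows.

These are results about rates. The estimator uses the constants in the conditions, and we have not studied its numerical performance or its limit law. Compactly supported error-prone covariates, such as the uniform design simulated by Shi et al. (2019), are not covered by C2.

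## 5. Appendix

Put $T_r(z)=(1+|z|/r)^Ne^{bp|z|}$ for $z\in\mathbb C^p$.

**Lemma 1.** *Let $F$ be as in C1 and $0<r\le1$.*

*(a) For complex $z$ and real $u$,*
$$
|F(x+Az)|\le CT_r(z)\|F\|_{x,r},\qquad \|F\|_{x+Au,r}\le CT_r(u)\|F\|_{x,r},
$$
*and $\omega_\theta(x+Au,r)\le CT_r(u)\omega_\theta(x,r)$.*

*(b) For fixed $R$, the measure of $\{|v|\le R:|F(x+rAv)|<\delta\|F\|_{x,r}\}$ tends to zero with $\delta$, uniformly in $F,x,r,A$. In particular, $|F(x+Au)|\ge c\|F\|_{x,r}$ on at least half of the ball $|u|\le r$.*

*Proof.* For $|\beta|\le N$,
$$
r^{|\beta|}|\partial^\beta F(x+Az)|\le\sum_\alpha r^{|\beta|}|\partial^{\alpha+\beta}F(x)|\,|z|^{|\alpha|}/\alpha! .
$$
The terms with $|\alpha+\beta|\le N$ sum to at most $C(1+|z|/r)^N\|F\|_{x,r}$. In the other terms, C1 bounds the derivative by $b^{|\alpha+\beta|}r^{-N}\|F\|_{x,r}$. They therefore sum to at most $C(|z|/r)^{N-|\beta|}e^{bp|z|}\|F\|_{x,r}$. This proves the first two bounds. The third follows by taking $F=m_\theta-m_\theta(x)$.

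For (b), we may assume $\|F\|_{x,r}>0$. By (a), the functions $F(x+rAv)/\|F\|_{x,r}$ of $v$ form a normal family. Every limit has a derivative of modulus one at the origin, so its real zero set is null. If (b) failed along a sequence, a locally uniformly convergent subsequence would contradict this. ∎

### The proof of Theorem 1: the left inequality

Write $\psi=\psi_{\theta,\theta'}$ and
$$
J=\int_{h>0}\eta^3D^2e^{-a_0\xi}f_*\,dx .
$$
Since $D\ge h^{s-1}$, we have $J\ge cI_C(\theta,\theta')$ once $c_0,a_0$ are fixed. We shall show that, under every $P\in\mathcal P_{\theta_0}$,
$$
|\psi|\le C,\qquad E\psi^2\le CJ,\qquad E\psi\le-cJ+CB_c(\theta,\theta_0). \tag{1}
$$

*Size and second moment.* The definition of $r$ gives $\omega_\vartheta(x,r)\le c_0h(x)\le\eta$ for $\vartheta=\theta,\theta'$. Write $T=T_r(z)$. Consider the segment joining the two points
$$
(y_0,y_1)=(m_\vartheta(x),\,m_\vartheta(x+Az)),\qquad\vartheta=\theta,\theta' .
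$$
By Lemma 1, its length is at most $CT\|\Delta\|_{x,r}$, and $|y_1-y_0|\le CT\eta$ along it. On this segment, the function $\sum_{j<s}K_\eta^{(j)}(y_0-y)(y_1-y_0)^j/j!$ is bounded by $CT^{s-1}\eta^{-1}$, and its gradient is bounded by $CT^{s-1}\eta^{-2}$. Hence
$$
|Q_{\theta',x}(z,y)-Q_{\theta,x}(z,y)|\le CT^s\eta^{-2}D\,1\{y\in N_x\},
$$
where $N_x$ is the $\eta$-neighborhood of $\{m_\theta(x),m_{\theta'}(x)\}$. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$, it follows that
$$
|\Psi_x(u+\mathrm iv,y)|\le C\eta D\,e^{-(a_0-C)\xi}\,e^{-|u|^2/8+|v|^2/3}\,1\{y\in N_x\}. \tag{2}
$$
As $Ee^{|V|^2/3}<\infty$, we obtain $|\psi|\le C$ for large $a_0$.

Next apply the Cauchy–Schwarz inequality with respect to $e^{-|u|^2/8}du$. Given $(X,U)$, the probability that $Y\in N_x$ is at most $4L\eta$. The image of $P\otimes e^{-|u|^2/8}du$ under the map $x=W-Au$ has density at most $Ce^{\iota|x|^2/2}f_*(x)$, by C2. Therefore, for large $a_0$,
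$$
E\psi^2\le C\int_{h>0}\eta^3D^2e^{-(2a_0-C)\xi}f_*\,dx\le CJ .
$$

*Mean.* Write $U=AZ$ with $Z\sim N_p(0,I)$. The coordinates of $Z+\mathrm iV$ are independent and rotation invariant. The mean value property thus gives $E\Psi_x(u+Z+\mathrm iV,y)=\Psi_x(u,y)$. A translation and Fubini's theorem, justified by (2), yield
$$
E\psi=\iint E\{\Psi_x(u,Y)\mid X=x+Au\}\,f(x+Au)\,du\,dx. \tag{3}
$$

Let $G$ be the density of $Y$ given $X=x+Au$, and $G_\eta=K_\eta*G$. At $(y_0,y_1)=(m_\vartheta(x),m_\vartheta(x+Au))$, the conditional mean of $Q_{\vartheta,x}(u,Y)$ is $G(y_1)+\mathcal E(y_0,y_1)$, where
$$
\mathcal E(y_0,y_1)=\sum_{j<s}G_\eta^{(j)}(y_0)\frac{(y_1-y_0)^j}{j!}-G(y_1).
$$
The derivative of $\mathcal E$ in $y_0$ telescopes to $G_\eta^{(s)}(y_0)(y_1-y_0)^{s-1}/(s-1)!$. Together with Taylor's formula and the moments of $K$, this gives $|\mathcal E|\le C(T\eta)^s$ and $|\nabla\mathcal E|\le C(T\eta)^{s-1}$ on the segment above. The two values of $\mathcal E$ therefore differ by at most
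$$
CT^s\eta^{s-1}D=Cc_0^{s-1}T^sD^2 .
$$

Put $\Delta_0=m_\theta-m_{\theta_0}$. Condition C3 implies $g(0|x)-g(e|x)\le L(e^2\wedge1)$. At the point $x+Au$, we therefore have
$$
G(m_{\theta'})-G(m_\theta)
\le-\frac{(\Delta+\Delta_0)^2\wedge1}{L}+L(\Delta_0^2\wedge1)
\le-c(\Delta^2\wedge1)+C(\Delta_0^2\wedge1).
$$
Under either version of C2, uniformly in $r\le1$,
$$
\int\kappa_x(u)T_r(u)^sf(x+Au)\,du\le Cf_*(x),\qquad
\kappa_x(u)f(x+Au)\ge cr^{-p}f_*(x)\quad(|u|\le r).
$$
Also $\kappa_x\ge0$. Let $\bar h_0$ be the function $\bar h$ for the pair $\theta,\theta_0$. Lemma 1 and (3) now give
$$
E\psi\le\int_{h>0}\eta^3e^{-a_0\xi}\big\{-(c-Cc_0^{s-1})D^2+C\bar h_0^{2s-2}\big\}f_*\,dx,
$$
with $c,C$ independent of $c_0$. Fix $c_0$ small.

Where $\bar h_0^{s-1}$ is below a small constant times $D$, the last term is absorbed by the first. Elsewhere $\eta\le C\bar h_0$ and $1/r\ge\nu_\theta/\eta\ge c\nu_\theta/\bar h_0$, so the last term contributes at most $CB_c(\theta,\theta_0)$. This proves (1).

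For a small constant $t_0>0$, (1) implies
$$
Ee^{t_0\psi}\le1+t_0E\psi+t_0^2E\psi^2\le1-cJ+CB_c(\theta,\theta_0). \tag{4}
$$
Let $P\in\mathcal P_\theta$ and $P'\in\mathcal P_{\theta'}$. By (4), antisymmetry and the Cauchy–Schwarz inequality,
$$
\int\sqrt{dP\,dP'}\le\big(E_Pe^{t_0\psi}\,E_{P'}e^{-t_0\psi}\big)^{1/2}\le1-cJ .
$$
Hence $\mathcal H\ge cI_C$. ∎

### The proof of Theorem 1: the right inequality

We begin with two laws that are hard to distinguish without measurement error. We then remove the low frequencies in $x$ from their difference, while keeping both mode curves fixed. The constants in this part do not depend on $L$.

Write $m_0=m_\theta$ and $m_1=m_{\theta'}$, with oscillations $\omega_0,\omega_1$. By Lemma 1, the set $\{\bar h=0\}$ is invariant under $x\mapsto x+Au$. On that set we use one common admissible conditional density, and we disregard it from now on.

**Step 1: an error-free pair.** Let $G_*$ be a smooth even density supported on $[-1,1]$, strictly decreasing on $[0,1]$, with $G_*''(0)<0$. Let $\chi_1$ be smooth, odd and supported in $[-\frac14,\frac14]$, with $\chi_1'(0)=1$. For $d\in\mathbb R$, define densities $G^0,G^1$ with modes $0,d$ as follows. Here $M_0$ is a large constant.

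- If $|d|\le1/M_0$, put $w=(M_0|d|)^{1/(s-1)}$, $G^0=G_*$ and $G^1(y)=G_*(y)-G_*'(d)\,w\,\chi_1((y-d)/w)$. For $d=0$ put $G^1=G_*$.
- If $1/M_0<|d|\le5$, put $G^0=G_*$ and $G^1=G_*(\cdot-d)$.
- If $|d|>5$, put $G^0(y)=\frac13G_*(y)+\frac16G_*((y-d)/4)$ and $G^1(y)=\frac13G_*(y)+\frac23G_*(y-d)$.

We shall use the elementary bound
$$
|\zeta(y)-\zeta(y_0)|\le2\|\zeta\|_{C^2}\{(y-y_0)^2\wedge1\}\qquad\text{if }\zeta'(y_0)=0. \tag{5}
$$
In the first case, $G^1-G_*(\cdot-d)$ has $C^2$ norm at most $C/M_0$ and derivative zero at $d$. Thus, in all three cases, each density has $C^s$ norm at most $C$, exceeds $c$ within distance $1/4$ of its mode, and satisfies the margin inequality of C3 about that mode with a fixed constant.

Moreover, let $h=(|d|\wedge1)^{1/(s-1)}$. Then $G^1-G^0$ is supported within distance $C_0h$ of $d$, for a constant $C_0\ge1$, and
$$
|(G^1-G^0)^{(j)}|\le Ch^{s-j}\quad(j\le s),\qquad
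\int\frac{(G^1-G^0)^2}{G^0+G^1}\le Ch^{2s+1}. \tag{6}
$$

**Step 2: scales and a kernel.** For a constant $M\ge2$ to be chosen, define
$$
t(x)=\inf_u\{1+\tau(x+Au)+|u|\},\qquad r(x)=1\wedge\frac{M}{t(x)},\qquad
\ell_i(x)=\bar h(x)\wedge\frac{2\,\omega_i(x,r(x))}{M}.
$$
The infimum is finite. It may be taken over rational $u$, so $t$ is measurable.

Let $x'=x-Au$. Then $|t(x)-t(x')|\le|u|$, so $r(x)$ and $r(x')$ agree within a factor $1+|u|$. By Lemma 1, with $\tilde T=C(1+|u|)^NT_{r(x)}(u)$,
$$
\omega_i(x',r(x'))\le\tilde T\,\omega_i(x,r(x)),\qquad \ell_i(x')\le\tilde T\,\ell_i(x). \tag{7}
$$
The constant does not depend on $M$.

Choose a real Schwartz function $\Lambda$ whose Fourier transform equals one on the unit ball. With $r=r(x)$, put
$$
\Lambda_x^0(u)=r^{-p}\Lambda(u/r)e^{-(1+b^2)|u|^2},\qquad
\Lambda_x(u)=\Lambda_x^0(u)e^{-\iota x^TAu}.
$$
The Fourier transform of $\Lambda_x^0$ at $z$ is $E\hat\Lambda(r(z+b_1V))$, where $b_1^2=2+2b^2$. By Fourier inversion, $R^0=\phi-\phi*\Lambda_x^0$ satisfies
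$$
|R^0|\le CP(|Z+b_1V|>1/r)\le Ce^{-c/r^2}.
$$
Also $|R^0(u)|\le Ce^{-|u|^2/3}$, because $|v|^2+|u-v|^2/2\ge|u|^2/3$. Multiplying the powers $1/5$ and $9/5$ of these two bounds gives $R^0(u)^2\le Ce^{-c/r^2-3|u|^2/5}$.

With $\lambda=\iota Ax$, we have $(\phi-\phi*\Lambda_x)(u)=R^0(u-\lambda)\phi(u)/\phi(u-\lambda)$. Consequently
$$
\int\frac{(\phi-\phi*\Lambda_x)^2}{\phi}\le C\exp\{C_1\iota|x|^2-2c_1r(x)^{-2}\}.
$$
Define
$$
S=\{x:\ t(x)>M,\ C_1\iota|x|^2\le c_1r(x)^{-2}\},\qquad R_x=\phi-1_S(x)\,\phi*\Lambda_x .
$$
Outside $S$ we have $t^2\le C(1+\iota|x|^2)$. Hence, for every $x$ and with constants depending on $M$,
$$
f_*(x)\int R_x^2/\phi\le Ce^{-ct(x)^2}f_c(x). \tag{8}
$$

**Step 3: the low-frequency part is small.** For a function $\zeta(x,y)$, let
$$
(\mathcal T\zeta)(x,y)=\frac1{f_*(x)}\int1_S(x')\Lambda_{x'}(u)f_*(x')\zeta(x',y)\,du,
\qquad x'=x-Au .
$$
Define $|\mathcal T|$ in the same way, with $|\Lambda_{x'}|$ in place of $\Lambda_{x'}$.

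Suppose that, for every $x\in S$, the $C^s$ function $\zeta(x,\cdot)$ is supported within distance $2C_0\ell_i(x)$ of $m_i(x)$, and that $|\partial_y^j\zeta|\le\ell_i(x)^{s-j}$ for $j\le s$. We claim that, for all $x,y$ and $j\le s$,
$$
|\partial_y^j\mathcal T\zeta(x,y)|+\big|\partial_y^j|\mathcal T|\zeta(x,y)\big|
\le\epsilon_M\,\ell_i(x)^{s-j}, \tag{9}
$$
where $\epsilon_M\to0$ as $M\to\infty$.

If $\ell_i(x)=0$, the left side vanishes by (7). Otherwise put $r=r(x)$. By C2,
$$
|\Lambda_{x'}(u)|\,f_*(x')/f_*(x)\le Cr(x')^{-p}|\Lambda(u/r(x'))|\,e^{-|u|^2}.
$$
Use (7), the comparison of $r(x')$ with $r$, and the rapid decay of $\Lambda$. The left side of (9) is then at most
$$
C\ell_i(x)^{s-j}\,r^{-p}\int_E(1+|u|/r)^{-p-1}du,\qquad
E=\{u:|m_i(x')-y|\le2C_0\ell_i(x')\}.
$$
The region $|u|>Rr$ contributes at most $C\ell_i(x)^{s-j}/R$. For $u\in E$ with $|u|\le Rr$, (7) gives
$$
|m_i(x-Au)-y|\le\frac{C_R}{M}\,\omega_i(x,r)\le\frac{C_R}{M}\,\|m_i-y\|_{x,r}.
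$$
By Lemma 1(b), this set of $u$ has measure $o(1)\,r^p$ as $M\to\infty$, uniformly. Letting first $M$ and then $R$ tend to infinity proves (9).

**Step 4: the two laws.** At each $x$, let $i(x)$ be the index with the larger $\omega_i(x,r(x))$, taking $0$ in a tie. On $S$ we have $r\tau\ge r(t-1)\ge M/2\ge1$. The definition of $\tau$ then gives $\omega_{i(x)}(x,r)\ge Mh(x)/2$, and so
$$
h(x)\le\ell_{i(x)}(x)\qquad(x\in S). \tag{10}
$$

With $i=i(x)$, apply Step 1 to $d=m_i(x)-m_{1-i}(x)$, and translate both densities by $m_{1-i}(x)$. Label the results $G_0(\cdot|x)$ and $G_1(\cdot|x)$, so that $G_j$ has mode $m_j(x)$. They differ only near the steeper curve. For $i=0,1$, put
$$
d_i=1\{i(x)=i\}(G_i-G_{1-i}),\qquad
e_i(x,y)=\ell_i(x)^s\chi_1\Big(\frac{y-m_i(x)}{\ell_i(x)}\Big),
$$
with $e_i=0$ where $\ell_i=0$. Then $G_1-G_0=d_1-d_0$. By (6) and (10), both $d_i$ and $e_i$ satisfy the hypothesis of (9), up to a constant independent of $M$.

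For large $M$, the map
$$
a\longmapsto\ell_i(x)^{1-s}\,\partial_y\mathcal T(d_i+ae_i)(x,m_i(x)),
$$
set to zero where $\ell_i=0$, is therefore a contraction on the bounded measurable functions of $x$. Its fixed point $a_i$ satisfies $\|a_i\|_\infty\le C\epsilon_M$. Put
$$
\zeta_i=d_i+a_ie_i,\qquad E_i=a_ie_i-\mathcal T\zeta_i .
$$
Since $\partial_ye_i(x,m_i(x))=\ell_i^{s-1}$, we obtain
$$
\partial_yE_i(x,m_i(x))=0,\qquad\int E_i\,dy=0,\qquad\|E_i(x,\cdot)\|_{C^s}\le C\epsilon_M .
$$

To ensure positivity, we add a term common to both laws. Let $0\le\chi_0\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For a sufficiently large constant $C$, let
$$
F=C\sum_{i=0}^1|\mathcal T|\Big[\ell_i^s\,\chi_0\Big(\frac{y-m_i}{C_0\ell_i}\Big)\Big].
$$
Then $F\ge|\mathcal T\zeta_i|$ and $\int F\,dy\le C$. By (9), $\|F(x,\cdot)\|_{C^s}\le C\epsilon_M$. Define
$$
\pi=\{1-\chi_0(y-m_0)\}\{1-\chi_0(y-m_1)\},\qquad \Pi=\pi F+(1-\pi)\sup F .
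$$
The function $\Pi$ dominates $F$ and obeys the same two bounds. It is also constant in $y$ near each curve.

Fix $M$ large. Then
$$
G_i+E_i+\Pi\ge G_i+a_ie_i\ge G_i/2 .
$$
By (5), the left side has its mode at $m_i(x)$, with a fixed margin. Its integral in $y$ lies in $[1,C]$ and does not depend on $i$. Hence the joint densities
$$
p_i(x,y)=Z_0^{-1}f_*(x)(G_i+E_i+\Pi)
$$
have a common normalizing constant $Z_0\in[1,C]$, and they satisfy C3 for all large $L$.

**Step 5: their distance.** The observed densities are $\tilde p_i(w,y)=\int\phi(u)p_i(w-Au,y)\,du$. With $\zeta=\zeta_1-\zeta_0$, we have $p_1-p_0=f_*(\zeta-\mathcal T\zeta)/Z_0$. Thus, writing $x=w-Au$,
$$
\tilde p_1-\tilde p_0=Z_0^{-1}\int R_x(u)f_*(x)\zeta(x,y)\,du,\qquad
\tilde p_0+\tilde p_1\ge c\int\phi(u)f_*(x)(G_0+G_1)(y|x)\,du .
$$
By (6) and $\ell_i\le\bar h$, we have $\int\zeta^2/(G_0+G_1)\,dy\le C\bar h^{2s+1}$. The Cauchy–Schwarz inequality and (8) give
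$$
\mathcal H\le\iint\frac{(\tilde p_1-\tilde p_0)^2}{\tilde p_0+\tilde p_1}
\le C\int\bar h^{2s+1}e^{-c_2t^2}f_{c_2}\,dx \tag{11}
$$
for some $c_2>0$.

**Step 6: return to $h$ and $\tau$.** Fix $x$, and write $t=t(x)$ and $r_1=1/(2t)$. Choose $x''=x+Au$ with $1+\tau(x'')+|u|\le2t$. Then $\omega_i(x'',r_1)\le h(x'')$ for both $i$.

By Lemma 1, for at least half of the ball $|v|\le r_1$, the point $x^*=x''+Av$ satisfies
$$
h(x^*)^{s-1}\ge c(\|\Delta\|_{x'',r_1}\wedge1)\ge c\max\{h(x'')^{s-1},\ e^{-Ct}\bar h(x)^{s-1}\}.
$$
At such points $\omega_i(x^*,r_1)\le Ch(x^*)$, so $\tau(x^*)\le Ct$. For a sufficiently small constant $a>0$, it follows that
$$
\int e^{-a|v|^2}\big(h^{2s+1}e^{-a\tau^2}\big)(x+Av)\,dv
\ge ct^{-p}e^{-Ct-Cat^2}\bar h(x)^{2s+1}
\ge c\,e^{-c_2t^2}\bar h(x)^{2s+1}.
$$
Under either version of C2, $\int e^{-a|v|^2}f_{c_2}(x-Av)\,dv\le Cf_c(x)$. Substitution in (11) gives $\mathcal H\le CI_c$. ∎

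### The proof of Theorem 2

(i) By antisymmetry, $\rho(\hat\theta,\theta^*)\le\max\{\Gamma(\hat\theta),\Gamma(\theta^*)\}=\Gamma(\theta^*)$. Apply (4) and Markov's inequality to each event $\sum_i\psi_{\theta^*,\theta'}(W_i,Y_i)\ge0$, and sum over $\theta'$.

(ii) Suppose $I_c(\theta,\theta')\le c/n$ with $c$ small. Theorem 1 supplies laws in $\mathcal P_\theta$ and $\mathcal P_{\theta'}$ at squared Hellinger distance at most $1/(9n)$. Their $n$-fold products are within total variation $1/3$, so every test has an error probability of at least $1/3$. This proves the lower bound.

For the upper bound, let $\Theta_n$ be a Euclidean $n^{-b}$-net with at most $Cn^{bq}$ points. By C4, the point $\theta^*$ nearest to $\theta_0$ has $nB_c(\theta^*,\theta_0)\le b$ and $\rho(\theta^*,\theta_0)\le b/n$. Now apply (i).

(iii) For any $a,a'>0$ there is a $k$ with $I_a^k\le CI_{a'}$. This follows from $h\le1$ and Jensen's inequality, applied to $f_*\,dx$ under C2(a) and to the finite measure $e^{-a|x|^2/2}dx$ under C2(b). The existence of a bound $I_a\ge c'\rho^{C'}$ therefore does not depend on $a$.

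Such a bound gives a polynomial rate by the second part of (ii). Conversely, a uniform rate $n^{-\delta}$ forces $\Omega_c(c/n)=O(n^{-\delta})$ by the first part. Since $\rho$ is bounded, this yields $I_c\ge c'\rho^{1/\delta}$. ∎

### The proof of Theorem 3

Write $\delta_j=\theta_j'-\theta_j$ and $k=(2s+1)/(s-1)$, and let $n$ be large. Conditions C1 and C2 hold in each example. So does C4 for the Euclidean metric, because $\|\Delta\|_{x,1}\le C|\theta-\theta'|e^{3|x|}$. We shall use the fact that a polynomial of bounded degree exceeds, in modulus, a constant times its largest coefficient on half of any fixed box.

For (a), (c) and (d), we exhibit a metric $\rho$, induced by a norm, with the following property. For each fixed $a>0$ there are $\rho_1,\rho_2>0$ such that
$$
nB_a\le C\rho^k\quad(\rho\le\rho_1),\qquad nI_a\ge c\rho^k\quad(\rho\ge\rho_2). \tag{12}
$$
This suffices. Take $\Theta_n$ to be a maximal $\rho_1$-separated set. A ball of radius $t$ contains at most $C(1+t)^q$ of its points, so Theorem 2(i) gives $\rho(\hat\theta,\theta_0)=O_p(1)$ uniformly. Also $I_a\le B_a$. The two-point argument of Theorem 2(ii) therefore applies to a change in one coordinate for which $\rho$ is a small constant.

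**(a)** Let $\rho=(|\delta_1|+l_n|\delta_2|)/h_n^{s-1}$, and note that $ce^{l_n/2}\le nh_n^{2s+1}\le e^{l_n}$. With $v=1+|x|/l_n$, we have $\bar h\le\rho^{1/(s-1)}h_nv^{1/2}$.

If $h_n=n^{-1/(2s+1)}$, the first part of (12) follows at once. Otherwise $\nu_\theta\ge\sigma=h_nl_n^{1/2}$, and
$$
nB_a\le C\rho^ke^{l_n}\int v^{s+1/2}\exp\{-\gamma|x|-al_n\rho^{-2/(s-1)}/v\}\,dx\le C\rho^k .
$$
The last step holds because $\gamma(v-1)/2+a\rho^{-2/(s-1)}/v\ge1$ for small $\rho$.

On half of $[0,l_n/(4\gamma)]$, we have $h^{s-1}\ge c(\rho h_n^{s-1}\wedge1)\ge c\rho h_n^{s-1}/l_n$. There $\tau\le C+Cl_n^{1/2}\rho^{-1/(s-1)}$, so $a\tau^2\le C+l_n/8$ for large $\rho$. Hence $nI_a\ge c(\rho/l_n)^ke^{l_n/8}\ge c\rho^k$.

**(b)** Put $v=x-\theta_2$ and $\rho=(|\delta_1|+h_n|\delta_2|+h_n^2|\delta_3|)/h_n^{2s-2}$. Then
$$
\Delta=(\delta_1+\theta_3'\delta_2^2)-2\theta_3'\delta_2v+\delta_3v^2 .
$$
If $\rho\le1$, then
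$$
|\Delta|\le C\rho h_n^{2s-4}(h_n+|v|)^2\le C\rho\{h_n(h_n+|v|)\}^{s-1}.
$$
Use the first derivative of $m_\theta$ for $|v|\ge h_n$, and the second for $|v|<h_n$. This gives $\tau\ge c\rho^{-1/(2s-2)}/h_n$ everywhere. Thus $I_a\le n^{-2}$ for small $\rho$, which proves the lower bounds.

Now let $\rho\ge\rho_2$. If $|\delta_2|\le h_n$, then on half of $\{|v|\le h_n\}$ we have $h\ge c\rho_2^{1/(s-1)}h_n^2$ and $\tau\le C\rho_2^{-1/(2s-2)}/h_n$. If $|\delta_2|>h_n$, then on half of $\{|v|\le1\}$ we have $h\ge ch_n^{1/2}$ and $\tau\le Ch_n^{-1/2}$. In both cases $I_a\ge n^{-1/2}$ for large $\rho_2$. Theorem 2(ii), applied to the metric $h_n^{2s-2}\rho$, proves the upper bounds.

**(c)** Put $v=(z-\theta_2)/h_n$ and $\rho=(|\delta_1|+|\delta_2|+h_n|\delta_3|+h_n|\delta_4|)/h_n^{s-1}$. Then
$$
\Delta=(\delta_1-\theta_3'\delta_2)-\theta_4'\delta_2x+h_n\delta_3v+h_n\delta_4xv .
$$
Its largest coefficient is of order $\rho h_n^{s-1}$, which is bounded. We have
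$$
\bar h\le C\rho^{1/(s-1)}h_n\{(1+|x|)(1+|v|)\}^{1/2},\qquad \nu_\theta\ge h_n|v| .
$$
Since $nh_n^{2s+2}=1$, it follows for $\rho\le1$ that
$$
nB_a\le C\rho^k\iint\{(1+|x|)(1+|v|)\}^{s+1/2}
\exp\Big\{-\gamma|x|-\frac{cv^2}{(1+|x|)(1+|v|)}\Big\}\,dv\,dx\le C\rho^k .
$$
For $\rho\ge1$, on half of the box $|x|,|v|\le1$ we have
$$
h\ge c\rho^{1/(s-1)}h_n\ge c(h_n+\rho h_n^{s-1}).
$$
Both slopes in $x$ are at most $C(h_n+\rho h_n^{s-1})$ there. Thus $\tau\le C$, and $nI_a\ge c\rho^k$.

**(d)** We first record a bound for $F(v)=\delta_1+\alpha'e^{\theta_3'v}-\alpha e^{\theta_3v}$, with $\alpha,\alpha'>0$. We have
$$
F''(0)-\theta_3F'(0)=\alpha'\theta_3'\delta_3,\qquad F''(0)-\theta_3'F'(0)=\alpha\theta_3\delta_3 .
$$
Together with the values of $F'(0)$ and $F(0)$, these identities give, for $N=2$ and $\bar\alpha=\max(\alpha,\alpha')$,
$$
\|F\|_{0,1}\ge c\,(|\delta_1|+|\alpha-\alpha'|+\bar\alpha|\delta_3|). \tag{13}
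$$

Let $x_n=\beta^{-1}\log h_n$, $v=x-x_n$ and $\mu=\theta_2e^{(\theta_3-\beta)x_n}$. Then $m_\theta=\theta_1+h_n\mu e^{\theta_3v}$, and $\mu$ stays in a fixed compact subset of $(0,\infty)$. In the coordinates $(\theta_1,\mu,\theta_3)$, put
$$
\rho=(|\delta_1|+h_n|\mu-\mu'|+h_n|\delta_3|)/h_n^{s-1}.
$$
We have $f_*(x)\le Ch_n^{\gamma/\beta}e^{\gamma v}$, with a matching lower bound for $|v|\le1$. Also $nh_n^{2s+1+\gamma/\beta}=1$.

For $\rho\ge1$, (13) and Lemma 1(b) give $h\ge c\rho^{1/(s-1)}h_n$ and $\tau\le C$ on half of $\{|v|\le1\}$. This proves the second part of (12). For $\rho\le1$,
$$
\bar h\le C\rho^{1/(s-1)}h_n\max(1,e^{0.55\beta v}),\qquad
\nu_\theta\ge ch_ne^{0.9\beta v}\quad(v\ge0).
$$
Hence
$$
nB_a\le C\rho^k\Big\{\int_{-\infty}^0e^{\gamma v}dv+\int_0^\infty\exp(Cv-ce^{0.7\beta v})\,dv\Big\}\le C\rho^k .
$$
This proves the rates for $\theta_1$ and $\theta_3$, and the rate $h_n^{s-2}$ for $\mu$.

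Since $\theta_2=\mu e^{-(\theta_3-\beta)x_n}$, its error is $O_p(h_n^{s-2}\log n)$. Changing $\theta_3$ with $\mu$ fixed gives the matching lower bound. If $\theta_3=\beta$ is known, then $\theta_2=\mu$.

It remains to dispense with knowledge of $\beta$. For distinct $\theta,\theta'\in\Theta$, let $\delta=|\theta-\theta'|$ and $x_1=2\log(\delta/4)$. Apply (13) with $\alpha=\theta_2e^{\theta_3x_1}$ and $\alpha'=\theta_2'e^{\theta_3'x_1}$. We have $c\delta^4\le\bar\alpha\le C\delta^2$ and $\bar\alpha|\delta_2|\le C(|\alpha-\alpha'|+\bar\alpha|x_1\delta_3|)$. Therefore
$$
\|\Delta\|_{x_1,1}\ge\frac{c\,\bar\alpha\,\delta}{1+|x_1|}\ge c\bar\alpha^2 .
$$
Since $s\ge3$, it follows that $h\ge c\bar\alpha$ and $\tau\le C$ on half of $\{|x-x_1|\le1\}$. Thus, under either design,
$$
I_a(\theta,\theta')\ge c\,\delta^C\min_{|x-x_1|\le1}f_a(x). \tag{14}
$$
For the Laplace design, the right side is at least $c\delta^C$. By Theorem 2(iii), half of the sample yields an estimate $\tilde\beta$ of $\theta_3$ with polynomial accuracy. Apply the preceding estimator, with $\tilde\beta$ in place of $\beta$, to the other half. The bounds above are uniform in $\beta$, and changing $\beta$ by $O(1/\log n)$ changes $h_n$ by a bounded factor. This completes (d).

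**(e)** For the normal design, (14) gives $I_a\ge c\exp\{-C\log^2(4/\delta)\}$. The upper bound follows from Theorem 2(ii).

For the lower bound, change only $\theta_1$, by a small amount $\delta$. Then $h=\delta^{1/(s-1)}$, and $\tau\ge h^{-1/2}$ whenever $|x|\le\frac14\log(1/h)$. Hence $\tau^2+x^2\ge c\log^2(1/\delta)$ everywhere, and $I_a\le C\exp\{-c\log^2(1/\delta)\}$. Take $\delta=e^{-C\sqrt{\log n}}$ in Theorem 2(ii). ∎

## References

Andrews, D.W.K., Schafgans, M.M.A., 1998. Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Birgé, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B* 42, 273–325.

Butucea, C., Taupin, M.-L., 2008. New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré B* 44, 393–421.

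Chernoff, H., 1964. Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16, 31–41.

Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89, 1314–1328.

Delaigle, A., Meister, A., 2008. Density estimation with heteroscedastic error. *Bernoulli* 14, 562–579.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Donoho, D.L., Stark, P.B., 1989. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics* 49, 906–931.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Fan, J., Truong, Y.K., 1993. Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Kemp, G.C.R., Santos Silva, J.M.C., 2012. Regression towards the mode. *Journal of Econometrics* 170, 92–101.

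Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.

Lee, M.-J., 1989. Mode regression. *Journal of Econometrics* 42, 337–349.

Li, X., Huang, X., 2019. Linear mode regression with covariate measurement error. *Canadian Journal of Statistics* 47, 262–280.

Liu, Q., Huang, X., 2022. Parametric modal regression with error in covariates. arXiv:2212.01699.

Novick, S.J., Stefanski, L.A., 2002. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association* 97, 472–481.

Parzen, E., 1962. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065–1076.

Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. *Annals of Statistics* 16, 629–647.

Shi, J., Zhang, Y., Yu, P., Song, W., 2019. SIMEX estimation in parametric modal regression with measurement error. arXiv:1909.12331.

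Song, W., Ayub, K., Shi, J., 2021. Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

Yao, W., Li, L., 2014. A new regression model: modal linear regression. *Scandinavian Journal of Statistics* 41, 656–671.

Zhou, H., Huang, X., 2016. Nonparametric modal regression in the presence of measurement error. *Electronic Journal of Statistics* 10, 3579–3620.
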